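\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Dimension-Free Likelihood Estimation for\\ Fitted Stochastic Normalizing Flows with Small Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to estimate the marginal log-likelihood of a stochastic normalizing flow using a number of ODE solves that does not depend on the dimension. The vector field may be any neural network with smooth activations, bounded depth and bounded spectral norms. Neural SDEs with additive noise are included. For noise levels $\lambda$ below a dimension-free constant, our estimator uses $O(\eps^{-4}\log(1/\eps))$ solves and has an a posteriori error bound at every point. Suppose that the data satisfy a log-Sobolev inequality and that the population log-likelihood is stationary in the time-dependent biases. Then, even if the model is misspecified, the expected error is $O(\eps+\exp(-\lambda^{-4+o(1)}))$ times the size $m$ of the model. For $\lambda\le(\log m)^{-1/4-o(1)}$, polynomially many solves therefore give any inverse-polynomial absolute error. The corresponding pointwise guarantee excludes a set of probability $\exp(-\lambda^{-4+o(1)})$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent $4$ in this probability cannot be increased, and the condition on the biases cannot be dropped.
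\end{abstract}

\section{Introduction}

\emph{Stochastic normalizing flows} \citep{hodgkinson} are generative models obtained by driving a neural ordinary differential equation (ODE) with noise. Once the noise $\omega$ is fixed, such a model is a continuous normalizing flow \citep{chen}, and one ODE solve gives the conditional density $p(x|\omega)$. Through Wong--Zakai approximation, this makes software for neural ODEs available for stochastic differential equations (SDEs).

Density estimation, maximum likelihood and variational inference (VI), however, all call for the marginal density $p(x)=\E\,p(x|\omega)$. \citet{hodgkinson} either average over independent draws of $\omega$, or replace $\log p(x)$ by the lower bound $\E\log p(x|\omega)$. They observe that training on the bound tends to remove the noise, and they point to better estimators as a need in high dimensions. The difficulty is severe. In dimension $d$ and at noise level $\lambda\le1$, the average needs $\exp(c\lambda^2d)$ draws even when the drift is zero.

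Several alternatives have been proposed. Variational bounds can be tightened by learning an auxiliary drift \citep{li,huang}. The probability flow ODE returns the likelihood once the score is known \citep{song}, and the score can be fitted by another network \citep{hu}. The accuracy of these methods rests on the success of a second training problem. One may also run a Markov chain on the posterior of $\omega$ \citep{titsias}, but this posterior is not log-concave, so mixing is in question.

Guarantees for such chains commonly confine them to a ball on which the posterior is log-concave \citep{nickl}. The closest result known to us is that of \citet{pareek}. For a general smooth bi-Lipschitz generator observed in Gaussian noise, they show that Langevin dynamics samples the posterior in total variation, provided that the data come from the model and the noise level is below about $d^{-3/2}$. Posterior sampling for general neural models is intractable under cryptographic assumptions \citep{pareek,gupta}. Two features of practice are left out of this picture: the noise is not scaled down as a power of the dimension, and the data do not come from the model.

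\subsection*{Contributions}
We treat both features for smooth networks of bounded depth and bounded spectral norms, at noise levels below a dimension-free constant. The weights need not be random, sparse or small, so the noiseless flow may be strongly nonlinear. We give
\begin{enumerate}
\item an estimator of $\log p(x)$ that uses $O(\eps^{-4}\log(1/\eps))$ solves, with an error bound at every $x$ in terms of the estimator's own iterates (Theorem \ref{thm:cert});
\item a proof that its expected error, divided by the size of the model, is $O(\eps+\exp(-c\lambda^{-4}/\log^2\lambda))$ whenever the data satisfy a log-Sobolev inequality and the biases are fitted to them (Theorem \ref{thm:main}); and
\item NP-hardness results showing that fitting is needed, and that the exponent $4$ in the pointwise form of this guarantee is optimal (Theorem \ref{thm:hard}).
\end{enumerate}
The second result applies to samples from the model, as required in VI. It also applies at every stationary point of the population likelihood under misspecification, when the biases may vary freely in time. Its main ingredient is a dimension-free concentration inequality for backpropagation: \emph{if the backpropagated signals have bounded means, then they have nearly Gaussian tails} (Lemma \ref{lem:conc}).

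We fix the model and recall the necessary tools in \S\ref{sec:back}. The estimator is constructed and analyzed in \S\ref{sec:main}, which ends with the application to SDEs with additive noise. Lower bounds are proved in \S\ref{sec:hard}.

\section{Background Review}\label{sec:back}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the $L^2([0,1])$ norm of a path. For a random vector or path $V$ we write $\|V\|_p=(\E|V|^p)^{1/p}$. Statements about all times $t\in[0,1]$ are understood up to null sets.

\subsection{Random Continuous Normalizing Flows}

\begin{definition}
Let $K\ge1$ and $d\le m$. A \emph{$K$-flow of size $m$} with noise level $\lambda>0$ generates $Z\in\R^d$ from independent $Y_0\sim p_0=\N(0,I_d)$ and $\omega\sim\pi_0=\N(0,I)$, the latter of any finite dimension, by
\begin{equation}\label{eq:model}
\dot Y_t=U_t\phi(a_t)+o_t,\qquad a_t=A_tY_t+W_t\phi(a_t)+b_t+\lambda S_t\omega,\qquad Z=Y_1+\lambda S_*\omega .
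\end{equation}
Here $a_t\in\R^m$ lists the preactivations of $m$ neurons, arranged in $D\le K$ layers, and $W_t$ is strictly block lower triangular. The activation $\phi$ acts coordinatewise, by $C^3$ functions whose first three derivatives are bounded by $K$. All matrices are measurable in $t$ and have spectral norm at most $K$. The biases $b_t,o_t$ are integrable in $t$.
\end{definition}

Neurons may be idle, so $m$ is in effect the larger of the dimension and the number of neurons. \emph{Constants $C,c>0$ depend only on $K$, and we always assume $\lambda\le\lambda_0$ for a sufficiently small $\lambda_0=\lambda_0(K)$.}

The main example is the neural SDE
\begin{equation}\label{eq:sde}
\dd Z_t=\mu_t(Z_t)\,\dd t+\lambda\,\dd B_t,\qquad Z_0\sim p_0,\qquad t\in[0,1],
\end{equation}
where $\mu_t(z)=U_t\phi(a)+o_t$ and $a=A_tz+W_t\phi(a)+b_t$. Following \citet{hodgkinson}, replace $B$ by
\begin{equation}\label{eq:kl}
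B^{(n)}_t=\omega_0t+\sum_{k=1}^{n-1}\omega_k\frac{\sqrt2\sin(k\pi t)}{k\pi},\qquad\omega_k\sim\N(0,I_d).
\end{equation}
Then $Y_t=Z_t-\lambda B^{(n)}_t$ satisfies \eqref{eq:model} with $S_t\omega=A_tB_t^{(n)}$ and $S_*\omega=B^{(n)}_1$. The same $K$ serves for every $n$.

Given $(x,\omega)$, solve \eqref{eq:model} backward from $Y_1=x-\lambda S_*\omega$, and put $g_t=\phi'(a_t)$ and $G_t=\operatorname{diag}(g_t)$. The instantaneous change of variables formula \citep{chen} gives
\[
\ell(x,\omega):=\log p(x|\omega)=\log p_0(Y_0)-\int_0^1\operatorname{tr}\big(U_tG_t(I-W_tG_t)^{-1}A_t\big)\,\dd t .
\]
The density of $Z$ is $p(x)=\int e^{\ell}\,\dd\pi_0$, and the posterior of the noise is $\pi_x=e^{\ell}\pi_0/p(x)$. We write $\nabla\ell$ for the gradient in $\omega$. A \emph{solve} is one exact evaluation of $\ell$ and $\nabla\ell$.

To see why plain averaging fails, take $\mu=0$ in \eqref{eq:sde}. If $\omega\sim\pi_0$ is independent of $X\sim p$, then $\E\sqrt{p(X|\omega)/p(X)}$ is a product of $d$ Hellinger affinities between Gaussians, each at most $1-c\lambda^2$. The average $\hat p$ over $N$ draws thus satisfies $\E\sqrt{\hat p(X)/p(X)}\le\sqrt N e^{-c\lambda^2d}$.

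\subsection{The Adjoint Method}

The gradient of the trace above with respect to $a_t$ is the vector $\beta_t$ with entries
\begin{equation}\label{eq:beta}
\beta_{t,i}=\phi''(a_t)_i\,\big[(I-W_tG_t)^{-1}A_tU_t(I-G_tW_t)^{-1}\big]_{ii}.
\end{equation}
The adjoint variables $s_t\in\R^d$ and $\gamma_t,h_t\in\R^m$ are defined by
\begin{equation}\label{eq:adj}
s_t=-Y_0-\int_0^tA_r^\top\gamma_r\,\dd r,\qquad \gamma_t=G_th_t+\beta_t,\qquad h_t=U_t^\top s_t+W_t^\top\gamma_t .
\end{equation}
We call $h_{t,i}$ the \emph{signal} at neuron $i$. It is the number that backpropagation delivers to the output of that neuron.

Perturb $Y_1$ and the biases. The linearized equations are $\delta\dot Y=UG\,\delta a+\delta o$ and $\delta a=A\,\delta Y+WG\,\delta a+\delta b$. With \eqref{eq:adj} they give $\frac{\dd}{\dd t}\langle s,\delta Y\rangle=-\langle\beta,\delta a\rangle+\langle\gamma,\delta b\rangle+\langle s,\delta o\rangle$, and hence
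\begin{equation}\label{eq:var}
\delta\ell=\langle s_1,\delta Y_1\rangle-\int_0^1\big(\langle\gamma_t,\delta b_t\rangle+\langle s_t,\delta o_t\rangle\big)\dd t,
\qquad
\nabla\ell=-\lambda\Big(S_*^\top s_1+\int_0^1S_t^\top\gamma_t\,\dd t\Big).
\end{equation}

\subsection{Log-Sobolev Inequalities}

A law $P$ satisfies $\mathrm{LSI}(K)$ if $\operatorname{Ent}_P(F^2)\le2K\,\E_P|\nabla F|^2$ for all $C^1$ functions $F$. Standard Gaussian measures satisfy $\mathrm{LSI}(1)$, as does Wiener measure with the Cameron--Martin gradient \citep{gross}. The inequality passes to products, implies the Poincar\'e inequality, and passes to $L$-Lipschitz images with constant $KL^2$ \citep{bgl}. So it holds for the output of any Lipschitz generator with Gaussian input, including a $K$-flow. We use two further consequences of $\mathrm{LSI}(K)$, due to \citet{aida} and \citet{otto} respectively:
\begin{align}
\|F-\E F\|_p&\le C\sqrt p\,\|\nabla F\|_p&&\text{for all }p\ge2,\label{eq:as}\\
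\mathcal W_2(Q,P)^2&\le2K\,\kl(Q\|P)&&\text{for all laws }Q.\label{eq:ov}
\end{align}
Here $\mathcal W_2$ is the quadratic Wasserstein distance.

\section{Estimating the Likelihood}\label{sec:main}

The argument has four steps.
\begin{enumerate}[label=(\roman*)]
\item Show that $\nabla\ell$ contracts the distance between any two points, provided that the signals are moderate at just \emph{one} of them (\S\ref{sec:two}).
\item Express $\log p(x)$ through two posterior samples, and use (i) to analyze a Langevin sampler (\S\ref{sec:est}).
\item Show that signals with bounded means are rarely large (\S\ref{sec:conc}).
\item Identify those means with gradients of the population likelihood, and use (i) again to transfer (iii) to the posterior (\S\ref{sec:result}).
\end{enumerate}

\subsection{A two-point inequality}\label{sec:two}

The flow depends on $\omega$ only through the directions measured by the seminorm
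\[
[\omega]^2=\frac1{2K^2}\Big(|S_*\omega|^2+\int_0^1|S_t\omega|^2\dd t\Big)\le|\omega|^2 .
\]
This quadratic form has trace at most $m$. Under $\pi_0$ we therefore have $\E[\omega]^2\le m$, $\E[\omega]^4\le3m^2$ and $\log\E e^{[\omega]^2/4}\le m$. The scale of the log-likelihood at $x$ is
\[
M=M(x)=m+|Y_0(x,0)|^2,
\]
where $Y_0(x,0)$ is the preimage of $x$ under the noiseless flow.

Eliminating $s$ and $\gamma$ from \eqref{eq:adj} leaves a linear equation for the signals:
\begin{equation}\label{eq:lin}
h=\V Gh+\psi,\qquad(\V v)_t=W_t^\top v_t-\int_0^tU_t^\top A_r^\top v_r\,\dd r,\qquad\psi_t=(\V\beta)_t-U_t^\top Y_0 .
\end{equation}
The operator $\V$ does not depend on $(x,\omega)$. Expand the powers of $\V G$ into words whose letters are the two terms of $\V$. A word with $D$ consecutive letters $W^\top$ vanishes. Thus at most $D^{j+1}$ nonzero words contain exactly $j$ integrals, and each has length at most $(j+1)D$. The $j$ ordered integrals contribute a factor $1/j!$. The Neumann series therefore converges, and
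\begin{equation}\label{eq:res}
(I-\V G)^{-1}\text{ has norm at most $C$, both for $|v|$ and for }\textstyle\sup_t|v_t| .
\end{equation}

We mark quantities evaluated at a second point $(\tilde x,\tilde\omega)$ by a tilde, and set $\rho=|\tilde x-x|+\lambda[\tilde\omega-\omega]$. The matrix in \eqref{eq:beta} has spectral norm at most $C$, and is a $C$-Lipschitz function of $g_t$ in Frobenius norm. So $\beta_t$ has entries bounded by $C$ and is $C$-Lipschitz in $a_t$. Gr\"onwall's inequality now gives
\begin{equation}\label{eq:lip}
\begin{gathered}
|\tilde Y_0-Y_0|+|\tilde g-g|+|\tilde\beta-\beta|+|\tilde\psi-\psi|\le C\rho,\\
\textstyle\sup_t\big(|\tilde g_t-g_t|+|\tilde\psi_t-\psi_t|\big)\le C\big(|\tilde x-x|+\lambda|\tilde\omega-\omega|\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:size}
For all $x$, $\omega$ and $v$,
\begin{gather}
\textstyle\sup_t(|s_t|+|\gamma_t|+|h_t|)\le C(\sqrt m+|Y_0|),\qquad
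|\langle\nabla\ell,v\rangle|\le C\lambda(\sqrt M+[\omega])\,[v],\label{eq:grow}\\
\kl(\pi_x\|\pi_0)+\E_{\pi_x}[\omega]^2\le CM.\label{eq:mom}
\end{gather}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:lin}, \eqref{eq:res} and $|\beta_t|\le C\sqrt m$. The second follows from \eqref{eq:var} and $|Y_0|\le\sqrt M+C\lambda[\omega]$. It implies $|\ell(x,\omega)-\ell(x,0)|\le C\lambda(M+[\omega]^2)$. By Jensen's inequality,
\[
\kl(\pi_x\|\pi_0)=\E_{\pi_x}\ell-\log p(x)\le\E_{\pi_x}\ell-\E_{\pi_0}\ell\le C\lambda\big(M+\E_{\pi_x}[\omega]^2\big).
\]
The right side is finite because $\ell$ is bounded above. The Gibbs variational principle gives $\frac14\E_{\pi_x}[\omega]^2\le\kl(\pi_x\|\pi_0)+m$. For small $\lambda$, these two inequalities imply \eqref{eq:mom}.
\end{proof}

Set $R=c_0/\lambda^2$, where $c_0=c_0(K)$ is a small constant fixed before $\lambda_0$, so that $R$ is large. Let $\ex(h)$ be the path with entries $\max(|h_{t,i}|-R,0)$, and define the \emph{excess}
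\[
\cE(x,\omega)=\lambda\,|\ex(h)| .
\]
It is a by-product of the adjoint computation, and it vanishes when no signal exceeds $R$.

\begin{lemma}\label{lem:two}
For any two points, with $C$ independent of $c_0$,
\begin{equation}\label{eq:two}
|\nabla\tilde\ell-\nabla\ell|+\lambda|\tilde h-h|\le C\lambda R\rho+C\min(\cE,\tilde\cE).
\end{equation}
In particular, if $c_0$ is small and $\tilde x=x$, the right side is at most $\frac12[\tilde\omega-\omega]+C\min(\cE,\tilde\cE)$.
\end{lemma}
\begin{proof}
Subtracting the two copies of \eqref{eq:lin} gives
\begin{equation}\label{eq:diff}
\tilde h-h=(I-\V\tilde G)^{-1}\big(\V(\tilde G-G)h+\tilde\psi-\psi\big).
\end{equation}
The signals at the second point do not appear on the right. Since the entries of $g$ and $\tilde g$ are bounded by $K$,
\begin{equation}\label{eq:split}
|(\tilde G-G)h|\le R|\tilde g-g|+2K|\ex(h)| .
\end{equation}
By \eqref{eq:res} and \eqref{eq:lip}, $|\tilde h-h|\le C(R\rho+|\ex(h)|)$. The same bound holds for $\tilde\gamma-\gamma=\tilde G(\tilde h-h)+(\tilde G-G)h+\tilde\beta-\beta$, and hence for $\tilde s_1-s_1$. Now apply \eqref{eq:var}, and exchange the two points to obtain the minimum.
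\end{proof}

\subsection{The estimator}\label{sec:est}

Fix $x$ and suppress it from the notation. For $r\in(0,1]$, let $\pi^{\xi,r}$ be the law proportional to $e^{\ell}\N(\xi,rI)$, so that $\pi^{0,1}=\pi_x$. The next identity is a form of F\"ollmer's representation of relative entropy; see \citet{lehec}.

\begin{lemma}\label{lem:id}
Let $\omega\sim\pi_x$, $r\sim\mathrm{Unif}(0,1)$ and $\chi\sim\N(0,I)$ be independent. Put $\xi=(1-r)\omega+\sqrt{r(1-r)}\chi$, and given all of these draw $\omega'\sim\pi^{\xi,r}$. Then $\omega'\sim\pi_x$ and
\[
\log p(x)=\E\big(\ell(\omega)-\tfrac12\langle\nabla\ell(\omega),\nabla\ell(\omega')\rangle\big).
\]
\end{lemma}
\begin{proof}
Fix $r$ and let $F_r(\xi)=\E e^{\ell(\xi+\sqrt r\chi)}$. If $\omega$ had law $\pi_0$, then $\xi$ would have law $\N(0,(1-r)I)$, and $\omega$ given $\xi$ would have law $\N(\xi,rI)$. Under $\pi_x$, the law of $\xi$ is therefore reweighted by $F_r/p(x)$, and $\omega,\omega'$ are conditionally independent with law $\pi^{\xi,r}$. Both $e^\ell$ and its gradient are bounded, by \eqref{eq:var} and \eqref{eq:grow}, so $\E(\nabla\ell(\omega)\mid\xi,r)=\nabla F_r/F_r$.

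Let $\Phi(r)=\int F_r\log F_r\,\dd\N(0,(1-r)I)$. The heat equation gives
\[
\Phi'(r)=-\frac12\int\frac{|\nabla F_r|^2}{F_r}\,\dd\N(0,(1-r)I)=-\frac{p(x)}2\,\E\big(\langle\nabla\ell(\omega),\nabla\ell(\omega')\rangle\mid r\big).
\]
Integrate over $r$, using $\Phi(0)=p(x)\E\ell(\omega)$ and $\Phi(1)=p(x)\log p(x)$.
\end{proof}

Algorithm \ref{alg} replaces the two exact samples by Langevin iterates. Let $\hat L(x)$ be the average of $\lceil\eps^{-2}\rceil$ independent runs. It costs $O(\eps^{-4}\log(1/\eps))$ solves.

\begin{algorithm}[ht]
\caption{Marginal log-likelihood (one run). Each $\chi$ is a fresh standard normal vector.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x$ and accuracy $\eps\in(0,\frac12)$. Set $\eta=\eps^2$ and $J=\lceil4\eta^{-1}\log(1/\eps)\rceil$.
\STATE \textbf{function} \textsc{sample}$(\hat\xi,r)$
\STATE \quad $\hat\omega_0\gets\hat\xi+\sqrt r\chi$
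\STATE \quad \textbf{for} $0\le j<2J$: \ $\hat\omega_{j+1}\gets e^{-\eta}\hat\omega_j+(1-e^{-\eta})(\hat\xi+r\nabla\ell(\hat\omega_j))+\sqrt{r(1-e^{-2\eta})}\,\chi$
\STATE \quad \textbf{return} $\hat\omega_{2J}$
\STATE $\hat\omega\gets\textsc{sample}(0,1)$, and draw $r\sim\mathrm{Unif}(0,1)$
\STATE $\hat\omega'\gets\textsc{sample}((1-r)\hat\omega+\sqrt{r(1-r)}\chi,\ r)$
\STATE \textbf{return} $\ell(\hat\omega)-\frac12\langle\nabla\ell(\hat\omega),\nabla\ell(\hat\omega')\rangle$
\end{algorithmic}
\end{algorithm}

Define
\[
\Delta(x)=(\E_{\pi_x}\cE^2)^{1/2},\qquad\hat\Delta(x)=\max_{J\le j\le2J}\|\cE(x,\hat\omega_j)\|_2,
\]
where the maximum also runs over both calls to \textsc{sample}. The quantity $\hat\Delta$ involves only the algorithm's own iterates, so it can be estimated by repeating the run.

\begin{theorem}\label{thm:cert}
For every $K$-flow with $\lambda\le\lambda_0$ and every $x\in\R^d$, put $\theta=\eps\sqrt M+\min(\Delta,\hat\Delta)$. Then
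\[
\E|\hat L(x)-\log p(x)|\le C\sqrt M\,\theta,\qquad\mathcal W_2(\mathrm{Law}(\hat\omega),\pi_x)\le C\theta,\qquad\hat\Delta\le C(\Delta+\eps\sqrt M).
\]
\end{theorem}
\begin{proof}
We couple each call to \textsc{sample} with an exact draw from $\pi^{\xi,r}$. In the first call $\xi=\hat\xi=0$ and $r=1$. In the second, $\xi$ is built from the first exact draw as in Lemma \ref{lem:id}, with the algorithm's $r$ and $\chi$.

Given everything before the call, let $(\omega_\tau)_{\tau\in\R}$ be a stationary solution, with marginal $\pi^{\xi,r}$, of
\[
\dd\omega_\tau=(\xi-\omega_\tau+r\nabla\ell(\omega_\tau))\,\dd\tau+\sqrt{2r}\,\dd\mathsf B_\tau,
\]
where $\mathsf B$ is a Brownian motion. It exists because the drift is locally Lipschitz with linear growth. Unconditionally, each $\omega_\tau$ has law $\pi_x$. Variation of constants gives
\[
\omega_\tau=\xi+O_\tau+rv_\tau,\qquad v_\tau=\int_{-\infty}^\tau e^{\sigma-\tau}\nabla\ell(\omega_\sigma)\,\dd\sigma,
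\]
where $O$ is conditionally a stationary Ornstein--Uhlenbeck process with marginal $\N(0,rI)$. The iterates of the algorithm can be realized as
\[
\hat\omega_j=\hat\xi+O_{j\eta}+r\hat v_j,\qquad\hat v_0=0,\qquad\hat v_{j+1}=e^{-\eta}\hat v_j+(1-e^{-\eta})\nabla\ell(\hat\omega_j).
\]
Since $\lambda$ is small, \eqref{eq:grow} and induction on $j$ bound the $L^4$ norms of $[\hat\omega_j]$, $\hat v_j$ and $\nabla\ell(\hat\omega_j)$ by $C\sqrt M$, first in the first call and then in the second. By Lemma \ref{lem:size}, the $L^2$ norms of $[\omega_\tau]$, $v_\tau$ and $\nabla\ell(\omega_\tau)$ obey the same bound. In particular, $e_j:=\|\hat v_j-v_{j\eta}\|_2\le C\sqrt M$ for all $j$.

For $j\eta\le\tau\le(j+1)\eta$, the $L^2$ norm of $[\omega_\tau-\omega_{j\eta}]$ is at most $\sqrt{2\eta m}+C\eta\sqrt M\le C\eps\sqrt M$. Applying Lemma \ref{lem:two} to $\hat\omega_j$ and $\omega_\tau$ yields
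\[
e_{j+1}\le e^{-\eta}e_j+(1-e^{-\eta})\Big(\tfrac12e_j+\tfrac12\|\hat\xi-\xi\|_2+C\eps\sqrt M+C\min\big(\Delta,\|\cE(\hat\omega_j)\|_2\big)\Big).
\]
The coefficient of $e_j$ is at most $e^{-\eta/4}$, so $J$ steps multiply the initial error by at most $\eps$. Iterating from $J$ to $2J$ gives
\[
\|\hat\omega_{2J}-\omega_{2J\eta}\|_2\le C(\|\hat\xi-\xi\|_2+\theta).
\]
Apply this to the two calls in turn. We obtain a pair $(\omega,\omega')$ distributed as in Lemma \ref{lem:id}, with $\|\hat\omega-\omega\|_2+\|\hat\omega'-\omega'\|_2\le C\theta$. This proves the Wasserstein bound.

By Lemma \ref{lem:two}, the corresponding gradients also differ by at most $C\theta$ in $L^2$. By \eqref{eq:grow}, $\E|\ell(\hat\omega)-\ell(\omega)|\le C\sqrt M\theta$. So Lemma \ref{lem:id} shows that one run has bias at most $C\sqrt M\theta$. The $L^4$ bounds show that its output is within $CM$ of $\ell(0)$ in $L^2$. Averaging reduces the standard deviation to $C\eps M$, which proves the first claim.

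Finally, iterate the recursion from $0$, using $\Delta$ in the minimum. In both calls this gives $\|\hat\omega_j-\omega_{j\eta}\|_2\le C(\Delta+\eps\sqrt M)$ for $j\ge J$. Since $|\tilde\cE-\cE|\le\lambda|\tilde h-h|$, Lemma \ref{lem:two} gives the bound on $\hat\Delta$.
\end{proof}

Thus a small excess along the computed trajectory certifies convergence to the whole posterior. In particular, it rules out a distant mode of substantial mass.

\subsection{Concentration of backpropagated signals}\label{sec:conc}

It remains to show that the excess is small. The bound \eqref{eq:grow} allows a single signal to be of order $\sqrt m$. Concentration for Lipschitz functions does not apply directly, since by \eqref{eq:diff} the Lipschitz constant of a signal depends on the other signals. We break this circle by showing that a deviation of probability $e^{-u}$ is controlled by deviations of earlier signals whose probability is only polynomially small in $u$. The proof combines the transport argument of \citet{marton} with an iteration of \eqref{eq:as}, in the spirit of \citet{adamczak}.

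\begin{lemma}\label{lem:conc}
Let $\zeta$ be a random vector whose law $P$ satisfies $\mathrm{LSI}(K')$. For each $t$, let $g_t(\zeta),\psi_t(\zeta)\in\R^m$ be $K'$-Lipschitz in $\zeta$. Assume that $g_t$ is $C^1$ with entries bounded by $K'$, and that $\sup_t|\psi_t(0)|<\infty$. Let $k$ solve $k=\V Gk+\psi$. If $|\E k_{t,i}|\le K'$ for all $t,i$, then
\[
\|k_{t,i}\|_p\le C\sqrt p\,\log p\qquad\text{for all }t,\ i\text{ and }p\ge2,
\]
where $C$ depends only on $K$ and $K'$.
\end{lemma}
\begin{proof}
Call $H=E_1G_{t_1}E_2\cdots G_{t_{\nu-1}}E_\nu$ a \emph{product of length $\nu$} if the $E_l$ are deterministic $m\times m$ matrices of spectral norm at most $K^2$. Such a product has spectral norm at most $C^\nu$.

\emph{Step 1: entries of products.} We claim that, for $p\ge2$,
\begin{equation}\label{eq:env}
\max_i\sum_j\|H_{ij}\|_p^2\le(C\nu p)^\nu .
\end{equation}
Split $H=H^{l}G_{t_l}\bar H^{l}$ into products of lengths $l$ and $\nu-l$. The product rule and the Lipschitz bound on $g$ give
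\[
|\nabla H_{ij}|^2\le C\nu\sum_{l=1}^{\nu-1}\sum_{a=1}^m(H^l_{ia})^2(\bar H^l_{aj})^2 .
\]
Fix $p_*\ge2$. For $\nu\le p_*/2$, let $N_\nu$ be the supremum of the left side of \eqref{eq:env} over products of length $\nu$, with $p=p_*/\nu$. Use $\sum_j(\E H_{ij})^2\le C^\nu$, inequality \eqref{eq:as}, and H\"older's inequality with exponents $p_*/l$ and $p_*/(\nu-l)$. Summing over $j$ and then over $a$ gives
\[
N_\nu\le C_1^\nu+C_1p_*\sum_{l=1}^{\nu-1}N_lN_{\nu-l}.
\]
Since $\sum_ll^{-2}(\nu-l)^{-2}\le14\nu^{-2}$, induction yields $N_\nu\le C_2^\nu p_*^{\nu-1}/(28C_1\nu^2)$ for large $C_2$. Taking $p_*=\nu p$ proves \eqref{eq:env}.

\emph{Step 2: one term under a change of measure.} Let $u\ge2$, and let $Q$ be a law with $\dd Q/\dd P\le e^u$. By \eqref{eq:ov}, there is a coupling of $\zeta\sim P$ and $\tilde\zeta\sim Q$ with $\|\tilde\zeta-\zeta\|_2\le C\sqrt u$. Suppose that a vector $v(\zeta)$ satisfies $\|v_j\|_p\le\Lambda p$ for all $j$ and all $p\ge2$. We claim that, for any product $H$ of length $\nu$, any $i$ and any time $r$,
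\begin{equation}\label{eq:term}
\E\Big|\sum_jH_{ij}(\tilde\zeta)\,\big(g_{r,j}(\tilde\zeta)-g_{r,j}(\zeta)\big)\,v_j(\zeta)\Big|\le C^\nu\Lambda\sqrt u\,\log u .
\end{equation}
By Cauchy--Schwarz, the left side is at most $C\sqrt u\,\Sigma^{1/2}$, where $\Sigma=\sum_j\E\big(H_{ij}(\tilde\zeta)^2v_j(\zeta)^2\big)$.

For $w\ge2$, Markov's inequality shows that the event $|v_j|>e\Lambda w$ has probability at most $e^{-w}$. The restriction of $v_j$ to this event therefore has $L^4$ norm at most $8\Lambda e^{-w/8}$. Also,
\[
\|H_{ij}(\tilde\zeta)\|_4\le\|H_{ij}(\tilde\zeta)\|_{4u}\le e^{1/4}\|H_{ij}(\zeta)\|_{4u}.
\]
Use the spectral norm bound on $H$ where $|v_j|\le e\Lambda w$, and \eqref{eq:env} elsewhere. This gives
\[
\Sigma\le C^\nu\Lambda^2w^2+C\Lambda^2(C\nu u)^\nu e^{-w/4}.
\]
Choosing $w$ to be a large multiple of $\nu\log(\nu u)$ proves \eqref{eq:term}.

\emph{Step 3: summation.} For $1\le l\le D$, let $\Lambda_l(t)$ be the supremum of $\|k_{t,i}\|_p/p$ over $p\ge2$ and over neurons $i$ in layers $l,\dots,D$. Put $\Lambda_{D+1}=0$. By \eqref{eq:res}, $\sup_t|k_t|$ grows at most linearly in $|\zeta|$. So $\Lambda_1$ is bounded, though so far by a constant that depends on the instance.

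As in \eqref{eq:diff},
\[
\tilde k-k=\sum_{\nu\ge1}(\V\tilde G)^{\nu-1}\V(\tilde G-G)k+(I-\V\tilde G)^{-1}(\tilde\psi-\psi).
\]
Consider the entry $(t,i)$, with $i$ in layer $l$. The last term is at most $C|\tilde\zeta-\zeta|$. Expand the sum into words. Each word is a time integral of expressions of the form \eqref{eq:term}.

A word with no integral has length less than $D$, and involves only those entries of $k_t$ that lie in layers after $l$. A word with $j\ge1$ integrals involves $k_r$ at the earliest time $r<t$, and the other $j-1$ times range over a set of volume at most $1/(j-1)!$. By the count of words preceding \eqref{eq:res}, the resulting constants have a finite sum, namely at most $\sum_{j\ge1}D^{j+1}C^{(j+1)D}/(j-1)!$. Hence
\[
|\E_Qk_{t,i}-\E_Pk_{t,i}|\le C\,\Xi_l(t)\sqrt u\log u,\qquad\Xi_l(t):=1+\Lambda_{l+1}(t)+\int_0^t\Lambda_1(r)\,\dd r .
\]
We may take $Q$ to be $P$ conditioned on any event of probability at least $e^{-u}$. It follows that $|k_{t,i}-\E k_{t,i}|$ exceeds $C\Xi_l(t)\sqrt u\log u$ with probability at most $2e^{-u}$. Integrating this tail and using the bound on the mean, we get
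\begin{equation}\label{eq:close}
\|k_{t,i}\|_p\le C\,\Xi_l(t)\sqrt p\log p .
\end{equation}
In particular $\Lambda_l(t)\le C\Xi_l(t)$. Downward induction on $l$ gives $\Lambda_1(t)\le C(1+\int_0^t\Lambda_1)$, and Gr\"onwall's inequality gives $\Lambda_1\le C$. Substituting this into \eqref{eq:close} completes the proof.
\end{proof}

\subsection{Main result}\label{sec:result}

Let $q$ be a data density with finite second moment.

\begin{definition}\label{def:fit}
A $K$-flow is \emph{fitted} to $q$ if, for $X\sim q$ and $\omega\mid X\sim\pi_X$, all entries of $\E s_t$ and $\E h_t$ are at most $K$ in absolute value, for all $t$.
\end{definition}

This is a weak form of first-order optimality for the population log-likelihood $\mathcal J=\E_q\log p(X)$. By \eqref{eq:var}, the gradients of $\mathcal J$ with respect to the paths $o$ and $b$ are $-\E s_t$ and $-\E\gamma_t$. (Lemma \ref{lem:size} justifies differentiating under the expectations.) Moreover, $\E h_t=U_t^\top\E s_t+W_t^\top\E\gamma_t$. Thus \emph{every stationary point of $\mathcal J$ in the time-dependent biases is fitted, whatever the weights}. In particular, every flow is fitted to its own density, since it then maximizes $\mathcal J$.

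The condition can always be met. Indeed, $\mathcal J$ is continuous, G\^ateaux differentiable and bounded above as a function of the biases in $L^1$. By the variational principle of \citet{ekeland}, the biases can be changed, without decreasing $\mathcal J$, so that its gradient is arbitrarily small in $L^\infty$.

\begin{theorem}\label{thm:main}
For every $K\ge1$ there are $\lambda_0,c,C>0$ with the following property. Let $q$ satisfy $\mathrm{LSI}(K)$, and consider a $K$-flow of size $m$ that is fitted to $q$ and has $\lambda\le\lambda_0$. Put
\[
\kappa=\frac{c}{\lambda^4\log^2(1/\lambda)} .
\]
For $X\sim q$ we have $\E\Delta(X)^2\le Cme^{-3\kappa}$ and $\E M(X)\le Cm$. Consequently, for all $\eps\in(0,\frac12)$:
\begin{enumerate}
\item $\E|\hat L(X)-\log p(X)|\le Cm(\eps+e^{-\kappa})$.
\item For every $x$ outside a set of $q$-probability at most $e^{-\kappa}$, \ $\E|\hat L(x)-\log p(x)|\le CM(x)(\eps+e^{-\kappa})$.
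\end{enumerate}
\end{theorem}

For a target absolute error $\delta\in(0,\frac12)$, let $\Lambda=\log(8m/\delta)$. If $\lambda\le c\Lambda^{-1/4}(\log\Lambda)^{-1/2}$, then part 1 gives expected error at most $\delta$ with $C(m/\delta)^4\log(m/\delta)$ solves. No closeness of $p$ to $q$ is assumed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\bar\Delta=\|\Delta(X)\|_2$, which is finite by Lemma \ref{lem:size}. We cannot apply Lemma \ref{lem:conc} to $(X,\omega)$, whose law is not known to satisfy a log-Sobolev inequality with a dimension-free constant. We construct a nearby pair that does, and then absorb the error.

\emph{Step 1: a Lipschitz substitute for $\nabla\ell$.} Regard $\nabla\ell$ as a function of $z=(x,\lambda\omega)$. Let $(\mathbf e_z)$ be an orthonormal family, indexed by all points $z$, in an auxiliary Hilbert space. Lift $z$ to $(z,\cE(z)\mathbf e_z/(\lambda R))$. By \eqref{eq:two}, $\nabla\ell$ is $C\lambda R$-Lipschitz on the lifted set.

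By Kirszbraun's theorem \citep{valentine}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\Gamma(z)$ be the value of such an extension at $(z,0)$. Then
\[
\Gamma\text{ is $C\lambda R$-Lipschitz in $z$,}\qquad|\Gamma-\nabla\ell|\le C\cE .
\]
As a function of $\omega$, its Lipschitz constant is $C\lambda^2R=Cc_0\le\frac12$, for small $c_0$.

\emph{Step 2: a substitute for the posterior.} Let $\mathsf B$ be a Brownian motion independent of $(X,\omega_0)$, where $\omega_0\mid X\sim\pi_X$. Solve
\[
\dd\omega_\tau=(\nabla\ell(X,\omega_\tau)-\omega_\tau)\dd\tau+\sqrt2\,\dd\mathsf B_\tau,\qquad
\dd\omega^*_\tau=(\Gamma(X,\lambda\omega^*_\tau)-\omega^*_\tau)\dd\tau+\sqrt2\,\dd\mathsf B_\tau,\qquad\omega_0^*=0 .
\]
The first process is stationary, and
\[
\tfrac{\dd}{\dd\tau}|\omega_\tau-\omega_\tau^*|\le-\tfrac12|\omega_\tau-\omega_\tau^*|+C\cE(X,\omega_\tau).
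\]
Writing $\omega=\omega_\tau$ and $\omega^*=\omega_\tau^*$, we obtain
\begin{equation}\label{eq:near}
\|\omega-\omega^*\|_2\le C\bar\Delta+o(1)\qquad\text{as }\tau\to\infty .
\end{equation}
The second equation is contractive at rate $\frac12$. So $\omega^*$ is $C\lambda R$-Lipschitz in $X$, and $\sqrt2$-Lipschitz in $\mathsf B$ for the Cameron--Martin norm. Since $\lambda^2R\le1$, the vector $\zeta=(X,\lambda\omega^*)$ is a $C$-Lipschitz image of the product of $q$ and Wiener measure. It satisfies $\mathrm{LSI}(C)$, uniformly in $\tau$.

\emph{Step 3: recentered signals.} Let $h,G,\psi$ be evaluated at $(X,\omega)$, and $G^*,\psi^*$ at $(X,\omega^*)$. Let $\mathcal Cv=v-\E v$, and define $k$ by
\[
k=\E h+\mathcal C(\V G^*k+\psi^*).
\]
The operator $\mathcal C$ acts on each entry separately and is a contraction in mean square. The word expansion behind \eqref{eq:res} therefore also inverts $I-\mathcal C\V G^*$ and $I-\mathcal C\V G$, with bound $C$ in the norms $\|v\|_2$ and $\sup_t\|v_t\|_2$. So $k$ is well defined and $\E k=\E h$. It solves $k=\V G^*k+\psi^*+f$ for a bounded deterministic path $f$.

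By \eqref{eq:lip} and Definition \ref{def:fit}, Lemma \ref{lem:conc} applies to $k$. Markov's inequality with $p=cR^2/\log^2R$ gives $\mathbb P(|k_{t,i}|>R)\le\exp(-cR^2/\log^2R)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\|\ex(k)\|_2^2\le Cm\exp(-cR^2/\log^2R).
\end{equation}

\emph{Step 4: absorbing the error.} By \eqref{eq:lin}, $h=\E h+\mathcal C(\V Gh+\psi)$. Hence
\[
(I-\mathcal C\V G)(h-k)=\mathcal C\big(\V(G-G^*)k+\psi-\psi^*\big).
\]
Applying \eqref{eq:split} to $k$, together with \eqref{eq:lip}, gives $\|h-k\|_2\le C(R\lambda\|\omega-\omega^*\|_2+\|\ex(k)\|_2)$. Using \eqref{eq:near},
\[
\bar\Delta=\lambda\|\ex(h)\|_2\le\lambda\|\ex(k)\|_2+\lambda\|h-k\|_2\le C\lambda\|\ex(k)\|_2+Cc_0\bar\Delta+o(1).
\]
Here $C$ does not depend on $c_0$, so we may require $Cc_0\le\frac12$. Insert \eqref{eq:tail}, let $\tau\to\infty$, and recall that $R=c_0/\lambda^2$. This proves $\bar\Delta^2\le Cme^{-3\kappa}$ for a suitable $c$.

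\emph{Step 5: conclusion.} The map $x\mapsto Y_0(x,0)$ is $C$-Lipschitz. By the Poincar\'e inequality, $Y_0(X,0)$ is within $C\sqrt d$ of its mean in $L^2$. Since $s_0=-Y_0(X,\omega)$, \eqref{eq:lip} and \eqref{eq:mom} give
\[
|\E Y_0(X,0)|\le|\E s_0|+C\lambda\,\E[\omega]\le K\sqrt d+C\lambda(\E M)^{1/2}.
\]
For small $\lambda$ it follows that $\E M\le Cm$. Part 1 now follows from Theorem \ref{thm:cert} and Cauchy--Schwarz. Part 2 follows from Theorem \ref{thm:cert} and Markov's inequality applied to $\Delta(X)^2$.
\end{proof}

\subsection{Neural SDEs}

None of the constants above depends on the dimension of $\omega$, and this allows us to pass to the SDE \eqref{eq:sde}. Define $\ell$, $s$, $h$ and the property of being fitted as before, with the Brownian path $B$ in place of $B^{(n)}$. The density of $Z_1$ is $p(x)=\E e^{\ell(x,B)}$.

\begin{corollary}
Let $q$ satisfy $\mathrm{LSI}(K)$, and let the SDE \eqref{eq:sde} be fitted to $q$, with $\lambda\le\lambda_0$. Run Algorithm \ref{alg} on the approximation \eqref{eq:kl} with $n=\lceil\eps^{-2}\rceil$ terms. Then part 1 of Theorem \ref{thm:main} holds for the exact density $p$ of the SDE, with adjusted constants. In particular, it holds for $q=p$.
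\end{corollary}
\begin{proof}
As $n'\to\infty$, $B^{(n')}\to B$ uniformly, almost surely. The functions $e^\ell$, $e^\ell s_t$ and $e^\ell h_t$ are bounded, by \eqref{eq:grow}, and are continuous in the path, uniformly in $t$. Hence the densities of the $n'$-term flows converge pointwise to $p$, and the posterior means of $s_t$ and $h_t$ converge uniformly in $t$. These means are dominated by $C\sqrt{M(x)}$. So for large $n'$, the $n'$-term flow is fitted with constant $2K$. By Fatou's lemma, it suffices to prove the bound for this flow, uniformly in $n'\ge n$.

Let $\Pi$ be the projection onto the first $n$ terms. The algorithm uses $\Pi\nabla\ell$ in place of $\nabla\ell$, so its iterates are $\hat\omega_j=\hat\xi+\Pi(O_{j\eta}+r\hat v_j)$. From \eqref{eq:kl},
\[
[(I-\Pi)v]^2\le\sum_{k\ge n}\frac{|v_k|^2}{(k\pi)^2},
\qquad\text{and so}\qquad
\log\E_{\pi_0}e^{n^2[(I-\Pi)\omega]^2}\le Cdn .
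\]
The Gibbs variational principle and \eqref{eq:mom} give $\E_{\pi_x}[(I-\Pi)\omega]^2\le CM/n\le C\eps^2M$. By \eqref{eq:grow}, $|(I-\Pi)\nabla\ell|\le C(\sqrt M+[\omega])/n$.

Now repeat the proof of Theorem \ref{thm:cert}, comparing $\hat\omega_j$ with $\Pi\omega_{j\eta}$ and $\hat\xi$ with $\Pi\xi$. Each distance in $[\,\cdot\,]$, and each gradient in the output, acquires an additional error of at most $C\eps\sqrt M$ in $L^2$. This changes only the constants.

For the last claim, $Z_1$ is a $C$-Lipschitz function of $(Z_0,B)$, so $p$ satisfies $\mathrm{LSI}(C)$. The SDE maximizes $\mathcal J$ when $q=p$, and is therefore fitted.
\end{proof}

\section{Lower Bounds}\label{sec:hard}

We now show that the fitting hypothesis cannot be dropped from Theorem \ref{thm:main}, and that the exponent in its second part cannot be raised, even for $q=p$. Algorithms may read the digits of $x$ on demand.

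\begin{theorem}\label{thm:hard}
There are absolute constants $K$ and $\lambda_1$ for which the following holds. Consider SDEs \eqref{eq:sde} with constant $K$, one hidden layer and rational $\lambda\le\lambda_1$. Suppose that a randomized algorithm runs in time polynomial in $m$, $1/\lambda$, $|x|$ and the description of the SDE, and achieves either of the following for all these SDEs.
\begin{enumerate}
\item For some fixed $\lambda$ and every $x_0$, it estimates $\log p(X)$, where $X\sim\N(x_0,I)$, to additive error $m$ with probability at least $0.9$.
\item For some fixed $\alpha>0$ and every $\lambda$, it estimates $\log p(x)$ to additive error $1$ with probability at least $0.9$, at every $x$ outside a set of $p$-probability $\exp(-\lambda^{-4-\alpha})$.
\end{enumerate}
Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem}
\begin{proof}
For some $c_1>0$, it is NP-hard to approximate the maximum cut $\mathrm{MC}$ of a $3$-regular graph on $n$ vertices to within $c_1n$ \citep{berman}. Given such a graph, define $F:\R^n\to\R^{5n/2}$, with one coordinate for each edge and each vertex, by
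\[
F_{ij}(u)=\sin^2\big((u_i-u_j)/2\big),\qquad F_i(u)=-4\sin^2u_i .
\]
We claim that $\max_u\langle\mathbf1,F(u)\rangle=\mathrm{MC}$. Round each $u_i$ to a nearest multiple of $\pi$, at distance $\vartheta_i$, and cut according to the parity of that multiple. An uncut edge contributes at most $(\vartheta_i^2+\vartheta_j^2)/2$, while $4\sin^2u_i\ge\frac32\vartheta_i^2$. This gives the upper bound. A maximum cut gives a point $u^*\in\{0,\pi\}^n$ that attains it.

Consider the SDE
\[
\dd u_t=\lambda\,\dd B_t,\qquad\dd v_t=F(u_t)\,\dd t+\lambda\,\dd B'_t ,
\]
which has size $m=d=7n/2$ and an absolute constant $K$. Let $\sigma^2=1+\lambda^2$, let $\varphi$ be the density of $\N(0,\sigma^2I_d)$, and put $\bar F=\int_0^1F(u_t)\dd t$. At $x=(u,v)$,
\begin{equation}\label{eq:ratio}
\frac{p(x)}{\varphi(x)}=\E\Big(\exp\big(\sigma^{-2}(\langle v,\bar F\rangle-\tfrac12|\bar F|^2)\big)\ \Big|\ u_{t=1}=u\Big).
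\end{equation}
Fix a small rational $\delta>0$, and let $\varrho=(\delta\lambda)^{-2}$, $x_0=(0,\varrho\mathbf1)$ and $q=\N(x_0,I)$. With $q$-probability at least $0.9$ we have $|x-x_0|^2\le10m$. For such $x$, since $|\bar F|\le C\sqrt n$, the exponent in \eqref{eq:ratio} equals $\sigma^{-2}\varrho\langle\mathbf1,\bar F\rangle+O(n)$. Hence $\log(p/\varphi)\le\sigma^{-2}\varrho\,\mathrm{MC}+Cn$.

For a lower bound, note that the conditioned path $(u_t)$ is Gaussian, with mean $(1+\lambda^2t)u/\sigma^2$ and coordinate variances at most $\lambda^2$. Shift its mean to the path that equals $u^*$ on $[0,1-\delta]$ and then moves linearly to $u$. The shift $y$ vanishes at time $1$, and costs relative entropy
\[
\tfrac12|y_0|^2+\tfrac1{2\lambda^2}\int_0^1|\dot y_t|^2\dd t\le\frac{Cn}{\delta\lambda^2}=C\delta\varrho n .
\]
The Hessian of $\langle\mathbf1,F\rangle$ has bounded spectral norm, so under the shifted law $\E\langle\mathbf1,\bar F\rangle\ge\mathrm{MC}-C(\delta+\lambda^2)n$. By the Gibbs variational principle and the upper bound,
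\[
\Big|\frac{\sigma^2}{\varrho}\log\frac{p(x)}{\varphi(x)}-\mathrm{MC}\Big|\le C(\delta+\lambda^2)n .
\]
An error of $m$ in $\log p(x)$ adds at most $C\delta^2n$ here. Choose $\delta$ and $\lambda_1$ so that the total is below $c_1n$. An algorithm as in part 1, run on $X\sim q$, then approximates $\mathrm{MC}$ with probability at least $0.8$.

For part 2, \eqref{eq:ratio} gives $|\log(p/\varphi)|\le C(\sqrt n|v|+n)$ everywhere, so $\kl(q\|p)\le Cn\lambda^{-4}$ now that $\delta$ is fixed. Every set $A$ satisfies
\[
q(A)\le\frac{\kl(q\|p)+\log2}{\log(1/p(A))}.
\]
The exceptional set therefore has $q$-probability at most $Cn\lambda^\alpha$. Taking $1/\lambda$ to be a large integer of order $n^{1/\alpha}$ makes this at most $0.05$. The reduction then runs in polynomial time and succeeds with probability at least $0.75$.
\end{proof}

\section{Conclusion}

Adding small noise to a continuous normalizing flow can make its likelihood NP-hard to approximate. For smooth networks of bounded depth and spectral norms, and data satisfying a log-Sobolev inequality, fitting the biases removes this obstacle. A dimension-free number of solves then gives the log-likelihood per unit of model size, down to an error that is exponentially small in $\lambda^{-4+o(1)}$. When the hypotheses cannot be checked, Theorem \ref{thm:cert} bounds the error in terms of the algorithm's own signals.

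Several limitations remain. The constants grow rapidly with $K$, and we have not optimized the power of $\eps$ or tested the method numerically. We evaluate the likelihood of a fitted model, and do not analyze the training that produces it. ReLU activations and SDEs with state-dependent diffusion are not covered. Finally, for fixed $\lambda$ and $m\to\infty$, our bound retains the term $me^{-\kappa}$. We do not know whether a polynomial-time algorithm can remove it.

\end{document}
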